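# Exact Byzantine Blinding Thresholds for Conformity-Based Cooperative Sensing in UAV Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unmanned aerial vehicles (UAVs) conform to their neighbors, Byzantine nodes distort the reports of normal nodes as well as their own. This paper determines how many Byzantine nodes are needed to defeat every fusion rule. The swarm updates synchronously, by known noisy monotone rules on a known graph. The attackers form a fixed set, collude and adapt, but do not see the normal reports of a slot before sending their own. An explicit combinatorial number $\tau$ is shown to be the threshold. With $f\ge\tau$ attackers, the minimax long-run error is exactly $1/2$. With $f<\tau$, an online rule tracks an arbitrary state sequence with an error that, for a fixed degree bound and fixed update rules, decays exponentially in $\tau-f$. The threshold is then evaluated for death-birth imitation with positive selection and minimum degree at least two, where it does not depend on the sensing errors. If attackers must tell their neighbors what they tell the fusion center, $\tau$ is the fractional matching number rounded up, which is half the swarm on regular graphs. If they may equivocate and selection is weak, $\tau$ lies between half the domination number and the domination number. In this second case, on regular graphs of any fixed degree at least ten, $\tau$ is exactly half the Roman domination number rounded up, and one additional attacker raises the error from exponentially small in the swarm size to $1/2$.

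## I. Introduction

A sensing swarm delivers one-bit reports to a fusion center, which must infer a changing state although some UAVs are compromised. For sensors that decide independently, the limit is classical: the fusion center can be blinded once half of the sensors are Byzantine [4], [5].

Ren *et al.* [1], [2] pointed out that swarms do not fit this model. A normal UAV imitates its neighbors, so attackers can turn it into a source of false reports. For attackers that flip independently with a fixed probability $P_a$, the mean-field analysis of [1] shows that, to zeroth order in the selection intensity, most normal UAVs are misled exactly when $P_a>1/2$. It also gives a maximum a posteriori (MAP) rule matched to the attack parameters.

That threshold marks the failure of majority voting under one family of attacks. It does not say how many compromised UAVs a swarm can survive when both sides act optimally. Adaptive adversaries are listed as an open challenge in [3]. Other update rules, and sensing errors coupled to the topology, are left open in [1].

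The classical argument does not transfer. A node that is normal under two competing explanations need not tell them apart, because the attackers control part of its input. It may be informative only when its neighbors report a particular pattern, and under each explanation some of those neighbors are trying to avoid that pattern.

This paper solves the problem for the synchronous model of Section III, without a mean-field approximation. The main contributions are as follows.

- **An exact threshold on every graph.** A blinding number $\tau$ is defined by a local condition on pairs of candidate attacker sets. With $\tau$ attackers, opposite state sequences can produce identically distributed reports. With fewer they cannot (Theorem 1).
- **A matching fusion rule.** Below $\tau$, a causal rule that knows the graph, the update rules and a bound $f$ on the number of attackers has long-run error exponentially small in $\tau-f$. It uses no model of the attack. It takes exponential time, but a sampled version is efficient in the ranges given in Proposition 3.
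- **Consistent attackers.** Under death-birth (DB) imitation with any positive selection intensity and minimum degree at least two, $\tau$ is the fractional matching number rounded up (Theorem 2). On regular graphs the classical one-half tolerance therefore survives conformity.
- **Equivocating attackers.** When neighbors and the fusion center can be told different things, $\tau$ is governed by Roman domination. The formula is exact for linear consensus on every graph, and for weak-selection DB imitation on $k$-regular graphs with $k\ge10$ (Theorem 3). In the latter case a fraction $O((\log k)/k)$ of the swarm blinds every fusion rule.

Section II reviews related work and Section III states the model. Section IV gives the threshold and the attack, and Section V the fusion rule. Section VI evaluates the threshold, Section VII discusses examples and limitations, and Section VIII concludes.

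## II. Related Work

Three lines of work are relevant: Byzantine fusion with independent sensors, attacks on interacting nodes, and graph conditions for fault tolerance.

Blinding fractions for independent sensors were obtained in [4], [5], and the game between the attackers and the fusion center was studied in [6]. Online estimation with a fixed corrupted set was treated in [7]. In these models the attackers cannot affect normal data. The converse below uses their device of two worlds that simulate each other, extended to the inputs of normal nodes.

Falsification attacks have been analyzed for weighted consensus [8], sequential social learning [9], and imitation [1]–[3], the last building on the opinion model of [10]. These works analyze particular detectors or attack families. Dominating sets appear in [11], where an attacker steers all agents of a specific diffusion algorithm. Steering the nodes differs from blinding an observer: in [1], a misled majority is still decoded correctly.

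Conditions on pairs of candidate fault sets are familiar from system-level diagnosis [12]. Connectivity determines which faults can be identified in linear consensus [13], and forbidding equivocation weakens the connectivity needed for agreement [14]. The closest exact statistical result is that of Mallick and Chebolu [15]. They express the optimal exponent for testing a fixed hypothesis as a minimum over pairs of fault sets. Their protocol can be designed freely and floods signed raw observations. Here the update rule is given, only one conformity-distorted bit per node and slot is observed, and the state changes arbitrarily.

The fusion rule draws on estimation by pairwise robust tests [16] and on multiplicative weights and halving [17]. Roman domination and its threshold variant are studied in [18], [19].

## III. System Architecture and Attack Formulation

The swarm is a simple graph $G=(V,E)$ with $N$ nodes. Node $i$ has neighborhood $\Gamma_i$ and degree $d_i$, with $1\le d_i\le\Delta$. The state $\theta^t\in\{\pm1\}$, $t\ge0$, is an arbitrary sequence. For a sign vector $x$, let $|x|$ denote its number of $+1$ entries.

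Each slot has two phases. First, all UAVs simultaneously send reports $r_i^t\in\{\pm1\}$ to the fusion center. Then each UAV sends a one-bit message to each neighbor. The messages of a normal UAV equal its report. The reports of slot $0$ are arbitrary, so the fusion center may join a swarm that has already been misled.

**Update rule.** Fix a lag $\ell\in\{0,1\}$. Let $n_i^t$ be the number of messages received by $i$ in slot $t-1$ that equal $\theta^{t-\ell}$. Let $\mathcal F_t$ be the history of all transmissions through slot $t$, together with the attackers' randomness. For $t\ge1$, given $\mathcal F_{t-1}$ and the malicious reports of slot $t$, the normal reports are independent and

$$\mathbb E[\theta^t r_i^t]=g_i(n_i^t).\tag{1}$$

**Assumption 1.** Each response function $g_i$ is nondecreasing, satisfies $|g_i|\le1-2\varepsilon_0$ for some $\varepsilon_0>0$, and obeys $g_i(n)+g_i(d_i-n)\ge0$ for all $n$.

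Thus a UAV conforms, is noisy, and has no built-in preference for the wrong report.

**DB imitation ($\ell=1$).** As in [1], a UAV either reports its perception or inverts it, and it imitates these two strategies in proportion to their fitness. The payoffs are positive and satisfy $u_{ns}>u_{nd}>u_{md}$ and $u_{ns}>u_{ms}>u_{md}$. For a selection intensity $\alpha\in[0,1]$, put

$$\pi_n(x)=1-\alpha+\alpha[xu_{ns}+(1-x)u_{nd}],\qquad \pi_m(x)=1-\alpha+\alpha[xu_{ms}+(1-x)u_{md}].$$

With sensing errors $\varepsilon_i\in(0,1/2)$, the response is

$$g_i(n)=(1-2\varepsilon_i)^2\,[2F(n/d_i)-1],\qquad F(x)=\frac{x\pi_n(x)}{x\pi_n(x)+(1-x)\pi_m(1-x)}.\tag{2}$$

This is the exact transition probability of [1, Sec. IV-D], evaluated on the messages actually received and followed by one noisy perception. The neighbor-error parameter of [1] is set to zero because the messages already contain those errors. Every UAV updates in every slot, and the perception errors in updates and in reports are independent.

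The function $F$ increases strictly from $0$ to $1$. Clearing denominators shows that, for $x=n/d_i$ and $y=n'/d_i$, the sum $g_i(n)+g_i(n')$ has the sign of

$$xy\,\pi_n(x)\pi_n(y)-(1-x)(1-y)\,\pi_m(1-x)\pi_m(1-y).\tag{3}$$

Since $\pi_n\ge\pi_m$, taking $y=1-x$ verifies Assumption 1.

**Linear consensus ($\ell=0$).** With probability $\lambda\in(0,1)$ a UAV repeats the message of a uniformly chosen neighbor. Otherwise it reports its own perception. Then

$$g_i(n)=(1-\lambda)(1-2\varepsilon_i)+\lambda(2n/d_i-1),\tag{4}$$

which also satisfies Assumption 1.

**Attack model.** A fixed unknown set $B$ with $|B|\le f$ is malicious. Its members collude and may randomize. They know the state sequence, the fusion rule, and all transmissions of earlier phases. *Consistent* attackers send their neighbors the bit that they reported. *Equivocating* attackers may send any bit on each link. Results for consistent attackers use one more condition.

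**Assumption 2.** Each $g_i$ is strictly increasing, and $g_i(n)+g_i(d_i-n)>0$ for $0<n<d_i$. If $\ell=1$, then $g_i(0)+g_i(d_i)=0$.

This holds for linear consensus and, by (3), for DB imitation with $\alpha>0$.

**Performance criterion.** The fusion center knows $G$, $\ell$, the $g_i$, the bound $f$, and whether equivocation is possible. It computes $\hat\theta^t$ from $r^0,\dots,r^t$, possibly with randomization. The minimax long-run error is

$$e^*(f)=\inf_{\text{rule}}\ \sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(\hat\theta^t\ne\theta^t),$$

where the supremum is over state sequences, initial reports, malicious sets and attacks. Guessing gives $e^*(f)\le1/2$.

## IV. Blinding Threshold of the UAV Swarm

This section identifies the nodes that can separate two explanations of the reports, states the threshold theorem, and constructs the attack.

### A. Witnesses and the Blinding Number

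Let $i\notin B$, and let $x=\theta^{t-\ell}r^{t-1}_{\Gamma_i}$ record which of its neighbors' reports agree with $\theta^{t-\ell}$. The values of $\mathbb E[\theta^tr_i^t]$ that the attackers can produce form the set

$$R_i^B(x)=\begin{cases}\{g_i(|x|)\},&\text{consistent},\\[2pt] \big[\,g_i(|x_{\Gamma_i\setminus B}|),\ g_i(|x_{\Gamma_i\setminus B}|+|\Gamma_i\cap B|)\,\big],&\text{equivocating}.\end{cases}$$

Let $\sigma\in\{\pm1\}$. A node $i\notin B\cup B'$ is *$\sigma$-separating* for the pair $(B,B')$ if every assignment of signs on $\Gamma_i\cap B\cap B'$ extends to some $x\in\{\pm1\}^{\Gamma_i}$ with

$$0\notin R_i^B(x)+R_i^{B'}(\sigma x).\tag{5}$$

This notion is symmetric in $B$ and $B'$, and $B=B'$ is allowed.

A *witness* is a $(-1)$-separating node. A *sentinel* is a $(2\ell-1)$-separating node. Witnesses separate two state sequences that stay opposite, and sentinels separate them in the slot where they part. The *blinding number* is

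$$\tau=\min\{\max(|B|,|B'|):\ (B,B')\text{ has no witness}\}.$$

**Lemma 1 (Witness criteria).** Let $i\notin B\cup B'$, $d=d_i$ and $g=g_i$. Let $b,b',c$ count the neighbors of $i$ in $B$, $B'$ and $B\cap B'$.

(a) For equivocating attackers, $i$ is a witness if and only if there are integers $n,n'\ge0$ with

$$n\le d-b,\qquad n'\le d-b',\qquad n+n'\le d-c,\qquad g(n)+g(n')>0.\tag{6}$$

If $i$ is not a witness, then $0\in R_i^B(x)+R_i^{B'}(-x)$ for every $x$.

(b) For consistent attackers, under Assumption 2, $i$ fails to be a witness if and only if $g(0)+g(d)=0$ and either $d=1$ or $c=d$.

(c) In both cases every witness is a sentinel, and every pair with $|B|,|B'|\le f$ has at least $2(\tau-f)-1$ witnesses.

*Proof.* (a) The interval $R_i^B(x)+R_i^{B'}(-x)$ does not depend on the entries of $x$ in $B\cap B'$, which gives the last assertion. It contains $g(|x|)+g(d-|x|)\ge0$. Hence it misses $0$ exactly when its lower endpoint $g(a)+g(a')$ is positive. Here $a$ counts the $+1$ entries of $x$ outside $B$, and $a'$ counts the $-1$ entries outside $B'$. The pair $(a,a')$ always satisfies the first three inequalities in (6), so (6) is necessary.

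Conversely, set $x=+1$ on $B'\setminus B$ and $x=-1$ on $B\setminus B'$. Then $a+a'=d-c$, and the entries outside $B\cup B'$ can give $a$ any integer value in $[b'-c,\,d-b]$. Given (6), choose $a=\max(n,b'-c)$. Then $a\ge n$ and $a'=\min(d-c-n,\,d-b')\ge n'$, so $g(a)+g(a')>0$.

(b) The sum $g(|x|)+g(d-|x|)$ vanishes exactly when $x$ is unanimous and $g(0)+g(d)=0$. Some assignment on the $c$ common neighbors forces unanimity exactly when $d=1$ or $c=d$.

(c) For $\ell=0$, witnesses and sentinels coincide, so let $\ell=1$. In case (a), take $x=+1$ outside $B\cap B'$. The lower endpoint of $R_i^B(x)+R_i^{B'}(x)$ is $g(d-b)+g(d-b')$, which is positive by (6). In case (b), a witness has $c<d$. Since $g$ is strictly increasing, a free entry can be chosen so that $g(|x|)\ne0$.

Finally, suppose that a pair has $M$ witnesses. Add $\lceil M/2\rceil$ of them to $B$ and the others to $B'$. By (a) and (b), this creates no new witness. Hence $\tau\le f+\lceil M/2\rceil$. ∎

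### B. Threshold Theorem

Let $\delta$ be the smallest nonzero value of $|g_i(n)+g_i(n')|$ over all $i,n,n'$. It exists whenever $\tau>0$. Put

$$\eta=\varepsilon_0^{\Delta},\qquad \kappa=\frac{\delta^2\eta^4}{32\Delta^2}.$$

These constants depend only on the degree bound and the response functions.

**Theorem 1 (Blinding threshold).** Let Assumption 1 hold, and for consistent attackers also Assumption 2.

(i) If $f\ge\tau$, then every state sequence and its negative can produce the same distribution of reports, and $e^*(f)=1/2$.

(ii) Let $f<\tau$. Let $L\ge1$ be an integer such that every pair of sets of size at most $f$ has at least $L$ sentinels; $L=2(\tau-f)-1$ always qualifies. Put $p=2(L+1)e^{-\kappa L}$. Then a deterministic causal rule achieves

$$e^*(f)\le18p.$$

For every $T$, its expected number of errors in the first $T$ slots is $O(N^3+NpT)$, with an absolute implied constant.

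(iii) If $f<\tau$ and the state is known to be constant, it can be identified from $T\ge2$ slots with error probability at most $2^{N+1}e^{-\kappa(T-1)}$.

Parts (ii) and (iii) are proved in Section V.

### C. Blinding Attack

*Proof of Theorem 1(i).* Take a witness-free pair with $|B|,|B'|\le f$, and any sequence $\theta$. World 1 has malicious set $B$ and states $\theta$. World 2 has malicious set $B'$ and states $-\theta$. In both worlds all initial reports are $+1$, and the members of $B\cap B'$ always report $+1$.

For $t\ge1$ and $i\notin B\cap B'$, put $z=\theta^{t-\ell}r^{t-1}_{\Gamma_i}$ and define a target $\mu_i$ as follows.

- If $i\in B'\setminus B$, let $\mu_i=g_i(|z|)$, which lies in $R_i^B(z)$.
- If $i\in B\setminus B'$, let $\mu_i=-g_i(d_i-|z|)$, so that $-\mu_i\in R_i^{B'}(-z)$.
- If $i\notin B\cup B'$, choose $\mu_i\in R_i^B(z)$ with $-\mu_i\in R_i^{B'}(-z)$.

For equivocating attackers, the last choice exists by Lemma 1(a). For consistent attackers it exists by Lemma 1(b), because $z$ is then unanimous and $g_i(0)+g_i(d_i)=0$.

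In World 1, each $i\in B\setminus B'$ draws its report independently with $\mathbb E[\theta^tr_i^t]=\mu_i$. Each normal $i$ has $\mu_i\in R_i^B(z)$. In the consistent case this mean arises automatically. In the equivocating case the attackers toss an independent coin for each normal $i$. It decides whether all malicious neighbors send $i$ the bit $\theta^{t-\ell}$ or all send its negative, and its bias is chosen to give the mean $\mu_i$. World 2 does the same with $B'$, $-\theta$ and $-\mu_i$.

In both worlds, given the earlier reports, the reports outside $B\cap B'$ are independent with $\mathbb E[\theta^tr_i^t]=\mu_i$. The two report processes therefore have the same law. For any fusion rule and any slot, the error probabilities in the two worlds sum to $1$. ∎

**Corollary 1 (Known honest start).** If $f\ge\tau$, the minimax long-run error remains $1/2$ when the normal reports of slot $0$ are known to be independent honest perceptions.

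*Proof.* Draw the states independently and uniformly, and choose one of the two worlds' attacker roles uniformly. At first the members of $B\cap B'$ send $+1$ everywhere, and the other attackers behave normally. The report law then does not depend on the role.

Let $P^{\pm}$ be the conditional law of $r^t$, given the past, when $\theta^t=\pm1$. After the reporting phase of slot $t\ge1$, the attackers trigger with probability $\min\{P^+(r^t),P^-(r^t)\}/P^{\theta^t}(r^t)$. From then on they play their role in the attack above.

The conditional probability of observing $r^t$ and triggering is $\min\{P^+(r^t),P^-(r^t)\}$, whatever $\theta^t$ is. So, on the event of a trigger at $t$, the report law is unchanged by swapping the roles and negating $\theta^s$ for all $s\ge t$. Every decision from slot $t$ on is therefore wrong with probability $1/2$. Each slot triggers with probability at least $(2\varepsilon_0)^N$, so the average error tends to $1/2$. The reverse Fatou inequality transfers this bound to the supremum over state sequences and roles. ∎

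## V. Conformity-Aware Minimax Fusion

The fusion rule is built from tests between two explanations, which are then combined online without any feedback about the true state.

### A. Testing Two Explanations

A *hypothesis* $H=(B,\vartheta)$ on an interval $[s_0,s_1]$, with $s_0\ge1$, asserts that the malicious set is $B$ and that $\theta=\vartheta$ on the interval. A *probe* for $H$ and $H'=(B',\vartheta')$ is a pair $(i,s)$ such that $s_0<s\le s_1$, $\vartheta'^s=-\vartheta^s$, and $i$ is $\sigma$-separating for $\sigma=\vartheta^{s-\ell}\vartheta'^{s-\ell}$.

A probe is informative only when the pattern $x$ in (5) occurs. The next test therefore also treats the absence of that pattern as evidence.

**Lemma 2 (Pairwise test).** Suppose that $H$ and $H'$ have $q\ge1$ probes, and that probes in the same slot have disjoint neighborhoods. There is a test on the reports in $[s_0,s_1]$ that rejects exactly one of $H,H'$. Under any attack, given $\mathcal F_{s_0-1}$, it rejects a true hypothesis with probability at most $2\exp(-\delta^2\eta^4q/32)$.

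*Proof.* For a probe $(i,s)$, let $z=\vartheta^{s-\ell}r^{s-1}_{\Gamma_i}$. By a fixed rule, extend the restriction of $z$ to $\Gamma_i\cap B\cap B'$ to a vector $x$ satisfying (5). Define

$$A_1=\mathbf 1[z=x\text{ on }\Gamma_i\setminus B],\qquad A_2=\mathbf 1[z=x\text{ on }\Gamma_i\cap(B\setminus B')].$$

Then $A_1A_2=1$ exactly when $z=x$.

The intervals $R_i^B(x)$ and $-R_i^{B'}(\sigma x)$ are at distance at least $\delta$. Hence there are a sign $v$ and a number $\mu$, determined by $x$, with the following property. On $\{A_1A_2=1\}$, the conditional mean of $Y=v\vartheta^sr_i^s$ given $\mathcal F_{s-1}$ is at least $\mu$ under $H$ and at most $\mu-\delta$ under $H'$. Put

$$\begin{aligned}Z_1&=\delta A_2(\eta-A_1),& Z_2&=A_1A_2(\mu-Y),\\ Z_3&=\delta\eta(\eta-A_2),& Z_4&=A_1A_2(Y-\mu+\delta).\end{aligned}$$

For every outcome,

$$Z_1+Z_2+Z_3+Z_4=\delta\eta^2.\tag{7}$$

Let $S_a$ be the sum of $Z_a$ over the probes. Reject $H$ if $\max(S_1,S_2)\ge\delta\eta^2q/4$, and reject $H'$ otherwise. In the second case (7) gives $\max(S_3,S_4)\ge\delta\eta^2q/4$.

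Suppose that $H$ is true. Condition on $\mathcal F_{s-2}$ and the reports of $B$ in slot $s-1$. This fixes $x$ and $A_2$ for every probe of slot $s$. The variables $A_1$ of these probes depend on disjoint sets of normal reports, so they are independent, and each has mean at least $\eta$. Their terms $Z_1$ are thus independent with nonpositive means. Given $\mathcal F_{s-1}$, their terms $Z_2$ are also independent with nonpositive means.

Suppose that $H'$ is true. Conditioning on $\mathcal F_{s-2}$ and the reports of $B'$ in slot $s-1$ again fixes $x$. The nodes of $B\setminus B'$ are now normal, so the terms $Z_3$ are independent with nonpositive means. The same holds for the terms $Z_4$ given $\mathcal F_{s-1}$.

Each term ranges conditionally over an interval of length at most $2$. By the Azuma–Hoeffding inequality, a sum of $q$ such terms reaches $h>0$ with probability at most $e^{-h^2/(2q)}$. Apply this with $h=\delta\eta^2q/4$ to the two sums that belong to the true hypothesis. ∎

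One test is fixed for each *unordered* pair of hypotheses used below.

*Proof of Theorem 1(iii).* Test each $(B,+1)$ against each $(B',-1)$ on $[1,T]$, using one witness in slots $2,\dots,T$. Output the sign of a hypothesis that is never rejected, if there is one. The true hypothesis takes part in at most $2^N$ tests. If it passes them all, every hypothesis of the opposite sign is rejected. Lemma 2 and a union bound finish the proof. ∎

### B. Online Implementation

Let $\mathcal B$ be a family of $m$ candidate malicious sets, in which every pair has a witness and at least $L$ sentinels. Put $p=2(L+1)e^{-\kappa L}$.

Consider a slot $t\ge L+1$ and a sign sequence $\vartheta$ on $[t-L,t]$. Say that $B'$ *strikes* $(B,\vartheta)$ if the hypothesis with malicious set $B$ is rejected in at least one of the following $L+1$ tests.

- The test of $(B,\vartheta)$ against $(B',-\vartheta)$ on the whole window. It uses $L$ probes at one witness.
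- For each $s\in(t-L,t]$, the test of $(B,(\vartheta^{s-1},\vartheta^s))$ against $(B',(\vartheta^{s-1},-\vartheta^s))$ on $[s-1,s]$. It uses at least $L/\Delta^2$ sentinels with disjoint neighborhoods.

The sentinels can be chosen greedily, since a node shares a neighbor with at most $\Delta(\Delta-1)$ others. Strikes have two properties.

**(P1)** If $\vartheta^t\ne\vartheta'^t$, then $B'$ strikes $(B,\vartheta)$ or $B$ strikes $(B',\vartheta')$. Indeed, the sequences either are opposite throughout the window, or agree in some slot $s-1$ and differ in slot $s$. In both cases the two lists share a test.

**(P2)** If $B^*\in\mathcal B$ is the true malicious set, then each $B'$ strikes $(B^*,\theta)$ with probability at most $p$, given $\mathcal F_{t-L-1}$. This follows from Lemma 2.

A union bound over $B'$ would be too costly, since $m$ can be exponential in $N$. Instead, each candidate learns which rivals it must answer. The first $L$ decisions are arbitrary. The remaining slots are divided by their residue modulo $L+1$, and each class runs its own copy of Algorithm 1.

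> **Algorithm 1: Strike-weighted fusion (one residue class)**
>
> Set $X(B,B')=0$ for all $B,B'\in\mathcal B$, and mark all candidates active. In the $j$th slot $t$ of the class:
>
> 1. For each $B\in\mathcal B$, choose a window sequence $\vartheta_B$ that minimizes $\sum_{B'\in\mathcal B}2^{X(B,B')}\,\mathbf 1[B'\text{ strikes }(B,\vartheta)]$.
> 2. Increase $X(B,B')$ by one whenever $B'$ strikes $(B,\vartheta_B)$.
> 3. Permanently deactivate $B$ if $\Phi_j(B):=\sum_{B'\in\mathcal B}2^{X(B,B')}$ exceeds $(m/p)(1+p)^j$.
> 4. Output a majority value of $\vartheta_B^t$ over the active candidates, or $+1$ if there are none.

**Proposition 1.** Let $p<1$ and $B^*\in\mathcal B$. The long-run error of the rule is at most $18p$. Its expected number of errors in $T$ slots is at most

$$L+8(\log_2m+2)\big[(L+1)\log_2(m/p)+2pT\big]+2pT.\tag{8}$$

*Proof.* Fix a residue class. The counters used in slot $t$ are $\mathcal F_{t-L-1}$-measurable, and the true sequence is one of the options in Step 1. By (P2), $\Phi_j(B^*)/(1+p)^j$ is a nonnegative supermartingale that starts at $m$.

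Let $X^\circ_j(B)$ count the steps, among the first $j$, in which $B$ strikes $(B^*,\theta)$. By (P2) again, $\sum_B2^{X^\circ_j(B)}/(1+p)^j$ is such a supermartingale. By the maximal inequality, with probability at least $1-2p$ neither process ever exceeds $m/p$. Work on this event, on which $B^*$ stays active forever.

Put $K_j=\log_2(m/p)+2pj$. If $B$ is active after step $j$, then $X(B,B^*)\le K_j$ and $X_j^\circ(B)\le K_j$. By (P1), each step with $\vartheta_B^t\ne\theta^t$ increases one of these two counters. Hence $B$ has been wrong at most $2K_j$ times.

Divide the steps into phases, where phase $a$ consists of the steps whose number of active candidates in Step 4 lies in $(2^{a-1},2^a]$. There are at most $\log_2m+2$ phases. A wrong output in phase $a$ needs more than $2^{a-2}$ wrong votes. Up to step $J$, that phase contains at most $2^a\cdot2K_J$ wrong votes, and hence at most $8K_J$ wrong outputs.

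Summing over phases and residue classes, and adding the exceptional event and the first $L$ slots, gives (8). Only the last phase is infinite, so on the good event the upper error frequency in a class is at most $\lim_J8K_J/J=16p$. The exceptional event adds $2p$, and the reverse Fatou inequality gives the long-run bound. ∎

*Proof of Theorem 1(ii).* The claim is trivial if $p\ge1$. Otherwise apply Proposition 1 to all sets of size at most $f$, using Lemma 1(c). Here $m\le2^N$, $L\le N$ and $\log_2(1/p)\le N$. ∎

## VI. Closed-Form Thresholds and Robustness Analysis

By Lemma 1, $\tau$ depends on the response functions only through the signs of $g_i(n)+g_i(n')$. Under DB imitation these signs are given by (3). The threshold is therefore independent of the sensing errors $\varepsilon_i\in(0,1/2)$, however they are coupled to the topology. This section computes it.

### A. Consistent Attackers

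The fractional matching number $\nu^*(G)$ is the largest total of nonnegative edge weights whose sum at each node is at most $1$. By linear programming duality it equals the minimum of $\sum_iw_i$ over fractional vertex covers, that is, over $w\ge0$ with $w_i+w_j\ge1$ on every edge. This minimum is attained with all $w_i\in\{0,\frac12,1\}$ [20].

**Theorem 2 (Matching threshold).** For DB imitation with $\alpha>0$, consistent attackers, and minimum degree at least $2$,

$$\tau=\lceil\nu^*(G)\rceil.$$

In particular, $\tau=\lceil N/2\rceil$ if $G$ is regular.

*Proof.* By Lemma 1(b), a pair is witness-free exactly when every node outside $B\cup B'$ has all its neighbors in $B\cap B'$. This says that $w=(\mathbf 1_B+\mathbf 1_{B'})/2$ is a fractional vertex cover, so $\max(|B|,|B'|)\ge\nu^*$.

Conversely, take an optimal half-integral cover. Put the nodes of weight $1$ in both sets, and split those of weight $\frac12$ evenly. The larger set has size $\lceil\nu^*\rceil$. On a $k$-regular graph, edge weights $1/k$ and node weights $1/2$ show that $\nu^*=N/2$. ∎

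**Remark 1.** At $\alpha=0$ the pair $(\emptyset,\emptyset)$ has no witness. The two attack models coincide when there is no attacker, so Theorem 1(i) gives $e^*(0)=1/2$. Selection shifts the stable state of [1] only slightly, but on a regular graph it moves the blinding number from $0$ to $\lceil N/2\rceil$.

### B. Equivocating Attackers

Let $D_i$ be the smallest integer $c\ge0$ such that $g_i(n)+g_i(n')\le0$ for all $n,n'\ge0$ with $n+n'\le d_i-c$. By (6), a node with $D_i$ neighbors in $B\cap B'$ is not a witness. Define

$$\gamma_R^D(G)=\min_{C\subseteq V}\Big(2|C|+\#\{i\notin C:\ |\Gamma_i\cap C|<D_i\}\Big).\tag{9}$$

When all $D_i=1$, this is the Roman domination number $\gamma_R(G)$. It is at most twice the domination number $\gamma(G)$. Placing an optimal $C$ in both sets and splitting the other counted nodes evenly gives, for every update rule,

$$\tau\le\lceil\gamma_R^D(G)/2\rceil.\tag{10}$$

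For DB imitation, call selection *weak* if

$$\alpha>0\qquad\text{and}\qquad\frac{1-\alpha+\alpha u_{ns}}{1-\alpha+\alpha u_{md}}\le\frac{\Delta+1}{\Delta-1}.\tag{11}$$

**Theorem 3 (Domination threshold).** Let the attackers equivocate.

(a) For linear consensus on any graph, $\tau=\lceil\gamma_R^D(G)/2\rceil$, with $D_i=\min\{d_i+1,\lceil d_i(1-\lambda)(1-2\varepsilon_i)/\lambda\rceil\}$.

(b) For DB imitation with weak selection and minimum degree at least $2$,

$$\gamma(G)/2\le\tau\le\lceil\gamma_R(G)/2\rceil\le\gamma(G).$$

(c) If, in addition to the conditions of (b), $G$ is $k$-regular with $k\ge10$, then $\tau=\lceil\gamma_R(G)/2\rceil$.

*Proof.* (a) By (4), $g_i(n)+g_i(n')>0$ exactly when $d_i-n-n'<d_i(1-\lambda)(1-2\varepsilon_i)/\lambda$. The first three constraints in (6) permit $n+n'=d_i-c$. Hence $i\notin B\cup B'$ is a witness exactly when $c<D_i$. For a witness-free pair, the choice $C=B\cap B'$ in (9) then gives $\gamma_R^D\le|B|+|B'|$. Combine this with (10).

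(b) If $x,y\ge0$ and $x+y\le1-1/d$, then $xy\le(d-1)^2/(4d^2)$, and so

$$(1-x)(1-y)\ge xy+\frac1d\ge xy\Big(\frac{d+1}{d-1}\Big)^2.$$

By (11), expression (3) is then nonpositive. It is positive when $x+y=1$ and $0<x<1$. Thus $D_i=1$, and (10) gives the upper bounds.

If $c=0$ and $b,b'<d$, then $n=\max(b',1)$ and $n'=d-n$ satisfy (6). So in a witness-free pair, every node outside $B\cup B'$ has a neighbor in $B\cap B'$, or has all its neighbors in one of the two sets. In particular $B\cup B'$ is a dominating set, which gives the lower bound.

(c) Take a witness-free pair. Put $C=B\cap B'$ and $U=B\triangle B'$. Let $A$ be the set of nodes outside $B\cup B'$ with no neighbor in $C$. By the proof of (b), all neighbors of a node of $A$ lie in $U$. It suffices to show that $\gamma_R\le2|C|+|U|$, since the right side equals $|B|+|B'|$.

Call $u\in U$ *heavy* if it has more than $0.6k$ neighbors in $A$, and *light* otherwise. Form $C'$ by including each node of $A$ and each heavy node independently with probability $0.2$. Evaluate (9) at $C\cup C'$. The nodes outside $A\cup U$ contribute $2|C|$ in total.

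A node of $A$ with $h$ heavy neighbors contributes, in expectation,

$$0.4+0.8^{1+h}\le\frac{k-h}{k}\cdot1.2+\frac hk\,(0.4+0.8^{k+1}),$$

by convexity in $h$. Charge $1.2/k$ to each of its light neighbors and $(0.4+0.8^{k+1})/k$ to each heavy one.

Let $u\in U$ have $xk$ neighbors in $A$. Since $k\ge10$, its own expected contribution plus its charges is at most

$$\begin{cases}0.8^{10x}+1.2x,&0\le x\le0.6,\\ 0.4+0.8^{1+10x}+(0.4+0.8^{11})\,x,&0.6<x\le1.\end{cases}$$

Both expressions are convex in $x$. The first equals $1$ at $x=0$ and is below $0.983$ at $x=0.6$. The second is below $0.902$ at $x=0.6$ and below $0.972$ at $x=1$. Hence the expected contribution of $A\cup U$ is at most $|U|$. ∎

**Corollary 2 (Transition at a single UAV).** Under the conditions of Theorem 3(c),

$$e^*(f)=\tfrac12\ \text{ if }2f\ge\gamma_R(G),\qquad e^*(f)\le36\Big(\frac N{16}+2\Big)e^{-\kappa N/16}\ \text{ if }2f<\gamma_R(G).$$

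Moreover, $\gamma_R(G)\le N\,[2\ln(k+1)+1]/(k+1)$.

*Proof.* The first case is Theorem 1(i). A random set $C$ of density $\rho$ gives $\gamma_R\le N[2\rho+(1-\rho)^{k+1}]$. The choice $\rho=\ln(k+1)/(k+1)$ yields the last claim, and $\rho=0.16$ yields $\gamma_R<0.467N$.

Let $2f<\gamma_R$ and $|B|,|B'|\le f$. A node $i\notin B\cup B'$ with $b+b'<k$ is a sentinel. Indeed, for $x=+1$ outside $B\cap B'$, the lower endpoint in (5) is

$$g_i(k-b)+g_i(k-b')>g_i(k-b)+g_i(b)\ge0.$$

The sum of $b+b'$ over all nodes is at most $2fk$, so at most $2f$ nodes have $b+b'\ge k$. There are thus at least $N-4f>N/16$ sentinels. Apply Theorem 1(ii) with $L=\lceil N/16\rceil$. ∎

### C. Arbitrary Selection Intensity

For fixed $\alpha$, condition (11) fails at large degrees. The threshold is then controlled by

$$\varphi(\alpha)=\max\{1-x-y:\ x,y\in[0,1],\ F(x)+F(y)\ge1\}.$$

**Proposition 2.** Consider DB imitation with $\alpha>0$ and equivocating attackers on a $k$-regular graph with $k\ge2$. All $D_i$ equal one value $D\ge1$. If $3D\le k+1$, then $\tau\ge ND/(k+2D)$. If $\varphi=\varphi(\alpha)<1/3$, then as $k\to\infty$, uniformly over such graphs,

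$$\frac{\varphi}{1+2\varphi}-o(1)\le\frac\tau N\le\varphi+o(1).$$

Finally,

$$\varphi(\alpha)=\frac\alpha4\,(u_{ns}+u_{nd}-u_{ms}-u_{md})+O(\alpha^2).\tag{12}$$

*Proof.* The first claim follows from (3). By minimality of $D$, there are $n\le n'$ with $n+n'=k-D+1$ and $g_i(n)+g_i(n')>0$. Let $i\notin B\cup B'$ be a non-witness, and assume by symmetry that $b\ge b'$. One of the first three inequalities in (6) fails. This gives, respectively,

$$b\ge\frac{k+D+1}2\ge2D,\qquad\text{or}\qquad b'\ge D,\qquad\text{or}\qquad c\ge D.$$

In each case $b+b'\ge2D$. With $w_i(B)=2\cdot\mathbf 1[i\in B]+|\Gamma_i\cap B|/D$, it follows that

$$w_i(B)+w_i(B')<2\quad\Longrightarrow\quad i\text{ is a witness}.\tag{13}$$

Since $\sum_iw_i(B)=(2+k/D)|B|$, we obtain $\tau\ge ND/(k+2D)$.

Continuity of $F$ gives $D\le\lceil k\varphi\rceil$. Rounding a maximizing pair $(x,y)$ strictly upward to multiples of $1/k$ gives $D>k\varphi-2$. Thus $D/k\to\varphi$, and the asymptotic lower bound follows. For the upper bound, use (10) with a random set $C$ of density $\varphi+\zeta$, for any small fixed $\zeta>0$. The probability that a node has fewer than $D$ neighbors in $C$ tends to zero.

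For (12), expand $F(x)=x+\alpha\psi(x)+O(\alpha^2)$ uniformly in $x$, where

$$\psi(x)=x(1-x)\,[xu_{ns}+(1-x)u_{nd}-(1-x)u_{ms}-xu_{md}].$$

The maximum defining $\varphi$ lies on the curve $F(x)+F(y)=1$. There $y=1-x+O(\alpha)$, so $1-x-y=\alpha[\psi(x)+\psi(1-x)]+O(\alpha^2)$. The bracket equals $x(1-x)(u_{ns}+u_{nd}-u_{ms}-u_{md})$, which is largest at $x=1/2$. ∎

### D. Low-Complexity Fusion

Algorithm 1 enumerates candidate sets. With a constant-factor margin in $f$, it can be run on a small random part of the swarm.

**Proposition 3.** Consider DB imitation with $\alpha>0$, and fix $\zeta\in(0,1)$. Suppose that either

1. the attackers are consistent, the minimum degree is at least $2$, and $f\le(1-\zeta)\nu^*(G)$; or
2. they equivocate, $G$ is $k$-regular with $k\ge2$ and $3D\le k+1$, and $f\le(1-\zeta)ND/(k+2D)$.

There is a constant $K=K(\zeta,\Delta,\varepsilon_0,\delta)$ with the following property. For $\epsilon\in(0,1/2)$ and $N\ge K\ln(1/\epsilon)$, a randomized rule has long-run error at most $\epsilon$ against every malicious set chosen independently of the rule's randomness. After polynomial-time preprocessing, the rule reads at most $K\ln(1/\epsilon)$ UAVs and uses at most $\epsilon^{-K}$ arithmetic operations per slot.

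*Proof.* In case 1, let the *cells* $a$ be the edges, let $(y_a)$ be a maximum fractional matching, and put $w_a(B)=|a\cap B|$. In case 2, let the cells be the nodes, with $y_a=1$ and $w_a$ as in (13). Put $W=\sum_ay_a$. In both cases $W\ge N/\Delta$, $0\le w_a\le\Delta+2$, and the true set satisfies $\sum_ay_aw_a(B^*)\le(1-\zeta)W$. By Lemma 1(b) or (13), a cell with $w_a(B)+w_a(B')<2$ contains a witness.

For $M\le W$, sample each cell independently with probability $My_a/W$. By Bernstein's inequality, with probability $1-e^{-\Omega(M)}$ at most $2M$ cells are sampled and $B=B^*$ satisfies

$$\sum_{a\text{ sampled}}(1-w_a(B))\ge\zeta M/2.\tag{14}$$

Let $V_0$ consist of the nodes of the sampled cells and their neighbors. Let $\mathcal B$ consist of the sets that contain $V\setminus V_0$ and satisfy (14). If more than $2M$ cells are sampled or $\mathcal B$ is empty, the rule outputs $+1$.

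On the good event, $\mathcal B$ contains $B^*\cup(V\setminus V_0)$. This set may be regarded as the malicious set, since normal behavior is an admissible attack. Adding (14) for two members of $\mathcal B$ shows that at least $\zeta M/2$ sampled cells contain a witness. Every pair therefore has at least $L=\lceil\zeta M/(2\Delta)\rceil$ witnesses in sampled cells, and these are also sentinels.

Apply Proposition 1 with probes at these nodes. The rule reads $O(M)$ UAVs, uses $2^{O(M)}$ operations per slot, and has long-run error $e^{-\Omega(M)}$. Take $M$ to be a large multiple of $\ln(1/\epsilon)$. ∎

## VII. Examples and Analysis

For the payoffs $(u_{ns},u_{nd},u_{ms},u_{md})=(0.8,0.6,0.6,0.4)$ used in [1], condition (11) on a $k$-regular graph reads $0<\alpha\le5/(k+2)$. Table I lists exact values from Theorems 2 and 3. A set $C$ dominates at most $(k+1)|C|$ nodes, and in these graphs evenly spaced sets attain the resulting lower bound on (9).

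**Table I. Blinding numbers under DB imitation**

| Topology | $N$ | $k$ | Range of $\alpha$ | Consistent | Equivocating |
|---|---|---|---|---|---|
| Ring, five neighbors per side | 500 | 10 | $(0,5/12]$ | 250 | 46 |
| $25\times25$ torus, $5\times5$ neighborhoods | 625 | 24 | $(0,5/26]$ | 313 | 25 |
| Complete graph | 500 | 499 | $(0,5/501]$ | 250 | 1 |

For fixed small $\alpha$ and large degree, (12) gives an equivocating blinding fraction of about $0.1\alpha$, while the consistent fraction stays at one half. On regular graphs, the loss of tolerance thus comes from combining conformity with messages that the fusion center cannot check. Binding each neighbor message to the uplink report restores the classical threshold.

The results have three limitations.

- The exponent $\kappa$ is exponentially small in $\Delta$ and has not been optimized. The attack and the dichotomy between parts (i) and (iii) of Theorem 1 are exact at every size. The tracking bounds, however, are not numerically informative at the sizes in Table I, and the constant in Proposition 3 is correspondingly large.
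- The trigger in Corollary 1 may take time exponential in $N$. No converse is claimed for shorter horizons when the start is known to be honest.
- The fusion guarantees need synchronous updates, known response functions and simultaneous reporting. Attackers that see the normal reports of a slot before sending their own may have a smaller threshold.

## VIII. Conclusion

This paper determined the number of adaptive Byzantine nodes that blinds a synchronous conformist swarm on an arbitrary known graph, with a matching attack and online fusion rule. Under DB imitation with positive selection and minimum degree at least two, the threshold does not depend on the sensing errors. For consistent attackers it is the fractional matching number rounded up. For equivocating attackers under weak selection it is within a factor of two of the domination number, and on regular graphs of degree at least ten it is exactly half the Roman domination number rounded up. It remains open whether a polynomial-time rule can reach the exact equivocating threshold, and what the optimal error exponent is below it.

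## References

[1] R. Ren, J. Zhao, Q. Li, H. Fang, J. Li, and D. Wang, "Securing cooperative sensing in UAV swarms against conformity-driven Byzantine attacks," arXiv:2608.28017, 2026.

[2] R. Ren, J. Zhao, and H. Fang, "Local conformity-based evolutionary game modeling of UAV swarm under Byzantine attack," arXiv:2606.21206, 2026.

[3] R. Ren *et al.*, "Defending consensus-based cooperative sensing against conformity-driven Byzantine attacks in 6G UAV swarm networks," arXiv:2610.14639, 2026.

[4] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, no. 1, pp. 16–29, 2009.

[5] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "Distributed Bayesian detection with Byzantine data," arXiv:1307.3544, 2013.

[6] A. Abrardo, M. Barni, K. Kallas, and B. Tondi, "A game-theoretic framework for optimum decision fusion in the presence of Byzantines," arXiv:1507.00400, 2015.

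[7] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," arXiv:2310.15932, 2023.

[8] B. Kailkhura, S. Brahma, and P. K. Varshney, "Data falsification attacks on consensus-based detection systems," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, no. 1, pp. 145–158, 2017.

[9] F. Rosas, K.-C. Chen, and D. Gündüz, "Social learning for resilient data fusion against data falsification attacks," arXiv:1804.00356, 2018.

[10] Y. Lin, "Analysis of public opinion security based on bounded rational behaviors in social network," Ph.D. dissertation, Tsinghua University, 2025.

[11] J. Li, W. Abbas, and X. Koutsoukos, "Resilient distributed diffusion in networks with adversaries," arXiv:2003.10563, 2020.

[12] F. P. Preparata, G. Metze, and R. T. Chien, "On the connection assignment problem of diagnosable systems," *IEEE Trans. Electron. Comput.*, vol. EC-16, no. 6, pp. 848–854, 1967.

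[13] F. Pasqualetti, A. Bicchi, and F. Bullo, "Consensus computation in unreliable networks: A system theoretic approach," arXiv:1007.2738, 2010.

[14] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," in *Proc. ACM PODC*, 2019.

[15] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

[16] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, no. 3, pp. 273–325, 2006.

[17] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inf. Comput.*, vol. 108, no. 2, pp. 212–261, 1994.

[18] E. J. Cockayne, P. A. Dreyer Jr., S. M. Hedetniemi, and S. T. Hedetniemi, "Roman domination in graphs," *Discrete Math.*, vol. 278, pp. 11–22, 2004.

[19] K. Kämmerling and L. Volkmann, "Roman $k$-domination in graphs," *J. Korean Math. Soc.*, vol. 46, no. 6, pp. 1309–1318, 2009.

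[20] G. L. Nemhauser and L. E. Trotter Jr., "Properties of vertex packing and independence system polyhedra," *Math. Program.*, vol. 6, pp. 48–61, 1974.
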